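\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ud}{\textnormal{d}}
\newcommand{\R}{\mathbb R}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Collision times of multivariate Bessel processes determine the colliding components of their root systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\allowdisplaybreaks

\begin{abstract}
A multivariate Bessel process, or radial Dunkl process, with positive multiplicity function $k$ hits those walls of its Weyl chamber on which $k<1/2$. Hufnagel and Andraus showed that the Hausdorff dimension of the set of collision times depends only on the minimum of $k$. We ask how much the set itself reveals about the root system. For a process started inside the chamber, we show that the null sets of its law on a bounded time interval depend only on the values of $k$ below $1/2$. On the whole half-line, in contrast, a single sample almost surely determines every irreducible component on which $\min k<1/2$: its Coxeter graph, the number of times it occurs, and all of its multiplicities, including those of walls that are never hit. One need not know the rank, the starting point, or which wall is hit at a given time.
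\end{abstract}

\section{Introduction and main result}

A multivariate Bessel process $X$ \cite{GY,RV} is a Brownian motion in the Weyl chamber $W$ of a root system $R$, pushed away from each reflecting hyperplane by a drift inversely proportional to the distance from it. The constants of proportionality form the multiplicity function $k$. In rank one this is the classical Bessel process
\[\ud\rho(t)=\ud B(t)+\frac{k}{\rho(t)}\,\ud t.\]
Types $A$ and $B$ give the Dyson model and the square root of the Wishart--Laguerre process. There, a visit to $\partial W$ is a collision of two particles, or of a particle with the origin.

For positive $k$, a wall is hit precisely when its multiplicity is below $1/2$ \cite{Chy,Demni09}, and no two walls are hit at the same positive time \cite{Lep}. Hufnagel and Andraus studied the set of collision times $\cZ:=X^{-1}(\partial W)$, first in type $A$ \cite{HA1} and then for all reduced root systems \cite{HA2}, and found that
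\[\dim\cZ=\max\Big\{0,\frac12-\min_{\alpha\in R}k(\alpha)\Big\}\]
almost surely. Since then, dimension bounds have been obtained for variable coefficients \cite{AHM}, and the collision threshold has been found for an infinite system \cite{AS}; see also the survey \cite{AHMM}.

As stressed in \cite{HA2}, this formula involves neither the root system nor the number of particles. We ask whether that information is absent from the collision times, or only from their dimension. In the manner of Kac \cite{Kac}: if each collision makes the same click, can one hear the shape of the Weyl chamber? A similar question about the return times of a random walk on a graph was studied in \cite{BKLRT}. We are not aware of earlier work on it in the present setting.

The irreducible components of $R$ carry independent processes. We call a component \emph{colliding} if $k<1/2$ on at least one of its roots. The other components leave no trace in $\cZ\cap(0,\infty)$. Let $\Gamma(R,k)$ be the Coxeter graph of the union of the colliding components, with the vertex of each simple root $\beta$ labelled by $k(\beta)$, taken up to isomorphism. This is the most that one could hope to recover, and our main result is that all of it can be recovered.

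\begin{theorem}\label{th:main}
There are pairwise disjoint Borel sets $\Omega_\Gamma$ of closed subsets of $[0,\infty)$, indexed by the labelled graphs above, such that
\[\Pbb_x\big(\cZ\in\Omega_{\Gamma(R,k)}\big)=1\]
for every reduced root system $R$, every multiplicity function $k:R\to(0,\infty)$, and every starting point $x\in W$.
\end{theorem}

On a bounded time interval the situation is the opposite. Put $\cK(R,k):=k(R)\cap(0,1/2)$.

\begin{theorem}\label{th:local}
Consider two multivariate Bessel processes with reduced root systems $R,R'$ and positive multiplicity functions $k,k'$, started in the interiors of their chambers. For $0<T<\infty$, the laws of $\cZ\cap[0,T]$ and $\cZ'\cap[0,T]$ are mutually absolutely continuous if and only if $\cK(R,k)=\cK(R',k')$.
\end{theorem}

Thus the independence of the particle number found in \cite{HA2} extends from the dimension to every almost sure property of $\cZ\cap[0,T]$, and it fails completely for $T=\infty$. For example, take the process of type $B_N$ with parameters such that the smallest particle hits the origin but no two particles ever meet. The times at which the smallest particle is at the origin reveal that the system is of type $B$, how many particles it has, and how strongly they repel each other. Theorem~\ref{th:main} concerns identifiability only, and we give no bound on the observation time needed for a reliable guess.

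The proof starts by using the local dimension of $\cZ$ to read off the multiplicity of the wall being hit. The ergodic theorem, in logarithmic time, then gives the probabilities that prescribed intervals are free of collisions. For one interval we compute this probability from the absolute continuity relation between the multiplicities $a$ and $1-a$. This relation is due to Chybiryakov, see \cite{book}, and Demni \cite{Demni08} used it to study the first collision time; see \cite{GNW} for related results on quasi-stationarity. If the process is known to be a Dyson model, the resulting decay exponent already gives the particle number.

In general much more is needed. With a common constant multiplicity, $B_6$ and $E_6$ have the same dimension, exponent and rank, and so do $A_1\times A_3$ and $A_2\times B_2$. Walls that are never hit add unknown real parameters. We separate irreducible systems by the contributions of their invariants of degrees four and six. A reducible system produces an unlabelled union of independent collision sets, which we take apart using long chains of collision-free intervals. This describes each component only up to a normalization, and the last step is to show that no irreducible system can imitate a power of another.

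Section~\ref{sc:setting} collects notation and known facts. Section~\ref{sc:local} proves Theorem~\ref{th:local} and reduces Theorem~\ref{th:main} to a statement about probabilities. That statement is proved for irreducible root systems in Section~\ref{sc:irr} and in general in Section~\ref{sc:red}.

\section{Setting, definitions, and properties}\label{sc:setting}

\subsection{Multivariate Bessel process}

We refer to \cite{Hum} for root systems, their classification and their degrees. Let $R$ be a reduced root system, not necessarily crystallographic, with positive roots $R_+$, simple roots $\Delta$, reflection group $G$, closed chamber $W$ and open chamber $W^\circ$. We assume that $R$ spans $\R^N$, since directions orthogonal to $R$ play no role in collisions. Let $k:R\to(0,\infty)$ be $G$-invariant. The process $X$ is the unique strong solution in $W$ of
\begin{equation}\label{eq:sde}
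\ud X(t)=\ud B(t)+\sum_{\alpha\in R_+}k(\alpha)\frac{\alpha}{\ip{\alpha}{X(t)}}\,\ud t,
\end{equation}
see \cite{Chy,Demni09}. Its generator is $\frac12\cL_k$, where
\[\cL_k:=\sum_{i=1}^N\frac{\partial^2}{\partial x_i^2}+2\sum_{\alpha\in R_+}k(\alpha)\frac{\ip{\alpha}{\nabla}}{\ip{\alpha}{x}}.\]
The lengths of the roots do not matter, and every root is conjugate to a simple one. Hence the labelled Coxeter graph determines the dynamics up to isometry. Set
\[r(x):=\frac{\|x\|^2}{2},\qquad \delta:=\frac N2+\sum_{\alpha\in R_+}k(\alpha),\qquad w_k(x):=\prod_{\alpha\in R_+}\ip{\alpha}{x}^{2k(\alpha)},\]
and let $\mu_k(\ud x):=c_k^{-1}e^{-r(x)}w_k(x)\,\ud x$, normalized to be a probability measure on $W$. We write $\mu[f]$ for $\int f\,\ud\mu$ and $(c)_j$ for the rising factorial. The transition density is \cite{Ros,RV}
\begin{equation}\label{eq:density}
p_k(t,y\mid x)=c_k^{-1}t^{-\delta}e^{-(r(x)+r(y))/t}D_k(x/t,y)\,w_k(y),
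\end{equation}
where $D_k$ is positive and symmetric, $D_k(0,y)=1$, and $D_k(cx,y)=D_k(x,cy)$.

\begin{lemma}[{\cite[Section 5.3]{Lep}}]\label{lm:simple}
Almost surely, for every $t>0$ there is at most one $\beta\in R_+$ with $\ip{\beta}{X(t)}=0$. Such a root is simple and satisfies $k(\beta)<1/2$.
\end{lemma}

We also need classical facts about a Bessel process $\rho$ of index $a-1/2$, where $0<a<1/2$, run on $J=[s,t]$ from a positive point; see \cite[Chapters XI and XII]{RY}. On the event that $\rho$ has no zero, $\rho(t)$ has a positive density. On the complement, the first zero, the last zero and $\rho(t)$ have a positive joint density. Given these three, the zero set is that of a Bessel bridge from $0$ to $0$ between the first and last zeros, and it has dimension $1/2-a$. Let $\mathbb B^a_J$ be the law of the zero set when $\rho(s)=1$. It follows that, for every $\rho(s)>0$,
\begin{equation}\label{eq:bessel}
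\textnormal{Law}\big(\rho^{-1}(0),\rho(t)\big)\sim\mathbb B^a_J\otimes\textnormal{Leb}_{(0,\infty)},
\end{equation}
where $\sim$ denotes mutual absolute continuity. Closed sets carry the Borel structure of the Fell topology. The Hausdorff dimension is a Borel function of a compact set \cite{MM}.

\subsection{The stationary process and its eigenfunctions}\label{sc:eigen}

For $X(0)=0$, the process
\[Y(t):=e^{-t/2}X(e^t),\qquad t\in\R,\]
is stationary, reversible and Markov, with marginal law $\mu_k$. Under $\mu_k$, the variable $r$ has the gamma law with shape $\delta$ and is independent of $x/\|x\|$. By an \emph{invariant} we mean a homogeneous $G$-invariant polynomial. Stationarity gives
\begin{equation}\label{eq:rec}
\mu_k[\cL_kP]=m\,\mu_k[P]\qquad\text{for every invariant $P$ of degree $m$.}
\end{equation}
An invariant $H$ is \emph{$k$-harmonic} if $\cL_kH=0$. If its degree is positive, it is then orthogonal in $L^2(\mu_k)$ to all functions of $r$. Let $\ell_j^{c}$ be the monic Laguerre polynomials for the gamma law with shape $c$. They have squared norms $j!\,(c)_j$, and
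\[\ell_1^c(r)=r-c,\qquad \ell_2^c(r)=r^2-2(c+1)r+c(c+1).\]
The space $L^2(\mu_k)$ has an orthonormal basis $\cB_k$ consisting of polynomials $\ell_j^{\delta+m}(r)H$, with $H$ a $k$-harmonic invariant of degree $m$. The semigroup of $Y$ at time $t$ multiplies $\varphi\in\cB_k$ by $e^{-t\deg\varphi/2}$ \cite{DX,Ros,RV}. In particular, $Y$ is mixing.

If $R$ is irreducible, with degrees $2=d_1<d_2\le\dots\le d_N$, the dimensions of the spaces of harmonic invariants have the generating function $\prod_{i\ge2}(1-t^{d_i})^{-1}$. We use the following consequences.
\begin{itemize}
\item The only elements of $\cB_k$ of degree at most two are $1$ and $\phi:=(r-\delta)/\sqrt\delta$.
\item A cubic invariant is harmonic for every multiplicity function, as there is no linear invariant.
\item A quartic harmonic invariant exists exactly in the types $A_N$ ($N\ge3$), $B_N$ ($N\ge2$) and $D_N$ ($N\ge4$). It is unique up to a factor, except that $D_4$ also has $x_1x_2x_3x_4$.
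\end{itemize}
The extra invariant of $D_4$ is odd under the symmetry $x_4\mapsto-x_4$ of the chamber. It has mean zero under all the measures against which we integrate it below, and we omit it.

\section{Bounded time intervals}\label{sc:local}

For $\beta\in\Delta$, let $U_\beta:=\{x\in W:\ip{\alpha}{x}>0\text{ for all }\alpha\in R_+\setminus\{\beta\}\}$. While $X$ stays in this set, it can hit only one wall.

\begin{lemma}\label{lm:onewall}
Let $\beta\in\Delta$ with $a:=k(\beta)<1/2$, let $J=[s,t]$, and let $X(s)=x\in W^\circ$. Restricted to the event $\{X(J)\subset U_\beta\}$, the law of $(\cZ\cap J,X(t))$ is equivalent to $\mathbb B_J^a\otimes\textnormal{Leb}_W$.
\end{lemma}

\begin{proof}
Take $\|\beta\|=1$. Let $X^\beta=\rho\beta+B^\perp$ start at $x$, where $\rho$ is a Bessel process of index $a-1/2$ and $B^\perp$ is an independent Brownian motion in $\beta^\perp$. The drifts of $X$ and $X^\beta$ differ by a function that is bounded on compact subsets of $U_\beta$. By Girsanov's theorem and localization, their laws are equivalent on the set of paths that stay in $U_\beta$.

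In view of \eqref{eq:bessel}, it remains to show that $X^\beta$ stays in $U_\beta$ with positive conditional probability, given the path $\rho$ and an endpoint $X^\beta(t)\in W^\circ$. The admissible paths of $B^\perp$ with the given endpoints form an open set. To see that this set is not empty, choose $x_0\in U_\beta\cap\beta^\perp$ and add $v\mapsto c(v-s)(t-v)x_0$ to the linear path, with $c$ large. The claim follows because the Brownian bridge has full support.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:local}]
Write $\cK=\cK(R,k)$. If $\cK$ is empty, so is $\cZ$. Otherwise, Lemma~\ref{lm:simple} shows that $X([0,T])$ is almost surely covered by the relatively open sets $U_\beta$ with $k(\beta)<1/2$. By compactness, one of the countably many events
\[\{X(J_1)\subset U_{\beta_1},\dots,X(J_m)\subset U_{\beta_m}\},\qquad J_j=\Big[\frac{(j-1)T}{m},\frac{jT}m\Big],\quad k(\beta_j)\in\cK,\]
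occurs. On this event, Lemma~\ref{lm:onewall} and the Markov property show that the law of $\cZ\cap[0,T]$ is equivalent to that of a union of independent sets with laws $\mathbb B_{J_j}^{k(\beta_j)}$. Every element of $\cK$ is the multiplicity of a simple root. Hence a set is null for $\cZ\cap[0,T]$ if and only if it is null for all such unions, with any $m$ and any labels in $\cK$. This condition depends only on $\cK$.

Conversely, the same description shows that a number $a\in(0,1/2)$ lies in $\cK$ if and only if $\dim(\cZ\cap[0,T])=1/2-a$ with positive probability.
\end{proof}

We now prepare the proof of Theorem~\ref{th:main}. A \emph{pattern} is a finite list of compact intervals $I_j\subset\R$ with labels $a_j\in(0,1/2)$. We say that $Y$ \emph{respects} the pattern if, for each $j$, it hits no wall of multiplicity $a_j$ during $I_j$. A label outside $\cK$ imposes no restriction. The probabilities of these events, which we call \emph{pattern probabilities}, depend only on $\Gamma(R,k)$.

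\begin{lemma}\label{lm:reduction}
If the pattern probabilities determine $\Gamma(R,k)$, then Theorem~\ref{th:main} holds.
\end{lemma}

\begin{proof}
In this proof $J$ ranges over the compact subintervals of $(0,\infty)$ with rational endpoints. By Lemmas~\ref{lm:simple} and~\ref{lm:onewall}, the following hold almost surely for any starting point.
\begin{enumerate}
\item[(i)] Each number $\dim(\cZ\cap J)$ equals $0$ or $1/2-a$ for some $a\in\cK$.
\item[(ii)] A wall of multiplicity $a$ is hit in an open interval $I\subset(0,\infty)$ if and only if $\dim(\cZ\cap J)=1/2-a$ for some $J\subset I$.
\end{enumerate}
A fixed positive time is almost surely not a collision time. Thus (ii) expresses the event that $e^{-t/2}X(e^t)$ respects a pattern as a Borel condition on $\cZ$, and this condition does not involve $R$ or $k$. For $X(0)=0$, Birkhoff's theorem gives, almost surely:
\begin{enumerate}
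\item[(iii)] For each pattern with rational endpoints and labels in $\cK$, its translates by $1,2,\dots$ are respected with limiting frequency equal to its probability.
\end{enumerate}
By \eqref{eq:density}, the laws of $(X(t))_{t\ge1}$ under $\Pbb_x$ and $\Pbb_0$ are equivalent, so (iii) holds for every starting point.

Let $\Omega_\Gamma$ consist of the closed sets satisfying (i) and (iii). Because of (i), property (iii) extends to patterns with arbitrary labels. If $\Omega_\Gamma$ meets $\Omega_{\Gamma'}$, the two systems therefore give the same probability to every pattern with rational endpoints. Approximating intervals from outside, they do so for every pattern, and $\Gamma=\Gamma'$.
\end{proof}

\section{Irreducible case}\label{sc:irr}

In this section $R$ is irreducible and colliding. Fix $a\in\cK$ and put
\[R^a:=\{\alpha\in R_+:k(\alpha)=a\},\qquad n:=|R^a|,\qquad\lambda:=n\Big(\frac12-a\Big),\qquad\theta:=\frac\delta n-a>0.\]
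For $d\ge\delta$, let $k_d$ be the multiplicity function that equals $d/n-\theta$ on $R^a$ and agrees with $k$ on the other positive roots. Its parameter $\delta$ equals $d$, and $k_\delta=k$. Two further members of this family matter:
\[\bar k:=k_{\bar\delta},\quad\bar\delta:=\delta+\lambda,\qquad\text{and}\qquad k^*:=k_{\delta^*},\quad\delta^*:=\delta+2\lambda.\]
On $R^a$ they take the values $1/2$ and $1-a$, respectively. We abbreviate $\bar\mu:=\mu_{\bar k}$. For $q=e^{-b}\in(0,1)$, let $E_q$ be the event that $Y$ hits no wall of multiplicity $a$ during $[0,b]$, and set $V_a(q):=\Pbb(E_q)$.

\begin{lemma}\label{lm:killed}
On the event $E_q$, the pair $(Y(0),Y(b))$ has the density
\begin{equation}\label{eq:joint}
\frac{q^\lambda(1-q)^{-\delta^*}}{c_kc_{k^*}}\exp\Big(-\frac{r(x)+r(y)}{1-q}\Big)D_{k^*}\Big(\frac{\sqrt q\,x}{1-q},y\Big)w_{\bar k}(x)w_{\bar k}(y).
\end{equation}
With $C:=c_{\bar k}^2/(c_kc_{k^*})$, every $f\in L^2(\mu_k)$ satisfies
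\begin{equation}\label{eq:spectral}
\E[f(Y(b));E_q]=Cq^\lambda\sum_{\varphi\in\cB_{k^*}}q^{\deg\varphi/2}\,\bar\mu[\varphi]\,\bar\mu[f\varphi].
\end{equation}
In particular,
\begin{equation}\label{eq:V}
V_a(q)=Cq^\lambda\bigg(\sum_{j\ge0}\frac{(\lambda)_j^2}{j!\,(\delta^*)_j}q^j+\sum_{m\ge4}v_mq^{m/2}\bigg),
\end{equation}
where $v_m$ is the sum of $\bar\mu[\varphi]^2$ over the non-radial $\varphi\in\cB_{k^*}$ of degree $m$.
\end{lemma}

\begin{proof}
We first recall the absolute continuity relation. For $G$-invariant functions $l,l'$ on $R$,
\[\sum_{\substack{\alpha,\beta\in R_+\\\alpha\ne\beta}}l(\alpha)l'(\beta)\frac{\ip\alpha\beta}{\ip\alpha x\ip\beta x}=0,\]
because the product of this sum with $\prod_{\alpha\in R_+}\ip\alpha x$ is an alternating polynomial of degree less than $|R_+|$. It follows that $\psi(x):=\prod_{\alpha\in R^a}\ip\alpha x^{1-2a}$ satisfies $\cL_k\psi=0$ in $W^\circ$.

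Start $X$ at $x\in W^\circ$ and stop it when $\psi(X)\le1/m$ or $\|X\|\ge m$. Then $\psi(X)/\psi(x)$ is a bounded martingale, and using it as a density replaces $k$ by $k^*$ in \eqref{eq:sde} up to the stopping time. By Lemma~\ref{lm:simple}, the $k^*$-process never reaches $\{\psi=0\}$. Letting $m\to\infty$, we find that $X$ killed on $\{\psi=0\}$ has the transition density $p_{k^*}(t,y\mid x)\psi(x)/\psi(y)$. Since $\psi$ is homogeneous of degree $2\lambda$ and $w_k\psi=w_{\bar k}=w_{k^*}/\psi$, formula \eqref{eq:joint} follows from \eqref{eq:density}.

Equivalently, the left side of \eqref{eq:spectral} is $(c_{k^*}/c_k)q^\lambda\mu_{k^*}[\psi^{-1}P^*_b(f/\psi)]$, where $P^*$ is the semigroup of the stationary $k^*$-process. Both $1/\psi$ and $f/\psi$ lie in $L^2(\mu_{k^*})$, and expanding them in $\cB_{k^*}$ gives \eqref{eq:spectral}. Finally, the Chu--Vandermonde identity gives $\bar\mu[\ell_j^{\delta^*}(r)]=(-1)^j(\lambda)_j$, and cubic invariants have mean zero under $\bar\mu$. This proves \eqref{eq:V}.
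\end{proof}

Next we compute the quartic harmonic invariant. The inequality in the following lemma will be needed in Section~\ref{sc:red}.

\begin{lemma}\label{lm:quartic}
Let $R$ be of type $A_N$ ($N\ge3$), $B_N$ ($N\ge2$) or $D_N$ ($N\ge4$). There are a non-radial quartic invariant $Q$, a number $\tau$, and a polynomial $\Pi(d)=\Pi_3d^3+\dots+\Pi_0$ such that $H_d:=Q-\tau r^2/(d+1)$ is $k_d$-harmonic and
\[\mu_{k_d}[H_d^2]=\frac{d\,\Pi(d)}{d+1},\qquad\Pi(-1)=-2\tau^2,\qquad\Pi_0<\Pi_3\,\bar\delta\delta^*.\]
\end{lemma}

\begin{proof}
Write $\cL$ and $\mu$ for $\cL_{k_d}$ and $\mu_{k_d}$. For a quartic invariant $P$ we have $\cL P=4sr$, where $s=s(d)$ is affine in $d$. Since $\cL r^2=4(d+1)r$, the polynomial $H_d=P-sr^2/(d+1)$ is harmonic. It has the stated form with $\tau=s(-1)$. By \eqref{eq:rec}, $\mu[P]=sd$, so $\mu[rP]=sd(d+2)$. Applying \eqref{eq:rec} to $P^2$ gives $\mu[P^2]=s^2d(d+2)+\frac14\mu[\|\nabla P\|^2]$. As $H_d$ is orthogonal to $r^2$, we obtain
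\begin{equation}\label{eq:norm}
\mu[H_d^2]=\frac14\mu\big[\|\nabla P\|^2\big]-\frac{2s^2d(d+2)}{d+1}.
\end{equation}
The first term is a polynomial in $d$ by \eqref{eq:rec}. Hence $\Pi(d):=(d+1)\mu[H_d^2]/d$ takes the value $-2\tau^2$ at $d=-1$. It remains to compute $\Pi$.

\emph{Types $B_N$ and $D_N$.} Let $\kappa_1$ and $\kappa_2$ be the values of $k_d$ on the short and long roots, with $\kappa_1=0$ for $D_N$. Put $A:=d/N=\kappa_1+\frac12+(N-1)\kappa_2$. The elementary symmetric polynomials $e_m$ in the variables $x_i^2/2$ satisfy
\[\cL e_m=2(N-m+1)\big(A-(m-1)\kappa_2\big)e_{m-1}.\]
Take $P=e_2$. Then $\|\nabla P\|^2=2(re_2+3e_3)$ and $3\mu[e_3]=(N-2)(A-2\kappa_2)sd$, and \eqref{eq:norm} yields
\begin{equation}\label{eq:PiB}
s=\frac{N-1}2(A-\kappa_2),\qquad\Pi(d)=\frac{N-1}2(A-\kappa_2)(A+1)(1+N\kappa_2).
\end{equation}
Suppose that $R^a$ consists of the short roots. By symmetry this covers $B_2$ with unequal multiplicities. Then $\kappa_2>0$ does not depend on $d$, so $\Pi_3=0$, $\Pi_0<0$, and
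\begin{equation}\label{eq:taushort}
\tau=-\frac{N-1}{2N}(1+N\kappa_2).
\end{equation}
In the remaining cases $\kappa_2=d/n-\theta$ and $n\ge2N$. Then
\begin{equation}\label{eq:taulong}
\tau=\frac{N-1}2\Big(\theta+\frac1n-\frac1N\Big),
\end{equation}
and since $\bar\delta=n(\theta+\frac12)$,
\[\Pi_0=\frac{N-1}2\theta(1-N\theta)<\frac{N-1}2\Big(\frac nN-1\Big)\Big(\theta+\frac12\Big)^2=\Pi_3\bar\delta^2<\Pi_3\bar\delta\delta^*.\]

\emph{Type $A_N$.} We work on the hyperplane $\sum x_i=0$ in $\R^M$, where $M=N+1$. Let $\kappa$ be the value of $k_d$, so that $d=N(1+M\kappa)/2$, and put $c:=1-\kappa-1/M$. The power sums $p_m$, with $p_0=M$ and $p_1=0$, satisfy
\[\cL p_m=m(m-1)c\,p_{m-2}+m\kappa\sum_{j=0}^{m-2}p_jp_{m-2-j},\qquad\|\nabla p_m\|^2=m^2\Big(p_{2m-2}-\frac{p_{m-1}^2}M\Big).\]
Take $P=p_4$. Then $s=6c+4M\kappa$, and \eqref{eq:rec} gives
\[\mu[p_6]=(5c+2M\kappa)sd+4\kappa d(d+1),\qquad\mu[p_3^2]=3sd-\frac{12}Md(d+1).\]
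Inserting these in \eqref{eq:norm} and factoring, we get
\[\Pi(d)=\frac{32(N-1)(N-2)}{N^2(N+1)^2}\Big(d+\frac12\Big)\Big(d+\frac N2\Big)(d+N).\]
Thus $\Pi_3>0$ and $\Pi_0/\Pi_3=N^2/4<\bar\delta\delta^*$.
\end{proof}

Since $\bar\mu[H_{\bar\delta}]=0$, the lemma implies
\begin{equation}\label{eq:v4}
\bar\mu[H_d]=\frac{\tau\bar\delta(d-\bar\delta)}{d+1},\qquad v_4=\frac{\lambda^2\bar\delta^2}{\delta^*(\delta^*+1)}\cdot\frac{\tau^2}{\Pi(\delta^*)}.
\end{equation}
For the types not covered by the lemma, $v_4=0$.

\begin{theorem}\label{th:irr}
Among irreducible colliding systems, the set $\cK$ and the functions $V_a$, $a\in\cK$, determine $\Gamma(R,k)$.
\end{theorem}

\begin{proof}
By \eqref{eq:V}, $V_a(q)=Cq^\lambda(1+\lambda^2q/\delta^*+o(q))$. Hence $V_a$ determines $\lambda$ and $\delta^*$, then $n$, $\delta$ and $\theta$, and then every $v_m$. Recall that $R$ has a single $G$-orbit unless it is of type $B_N$, $F_4$ or $I_2(2m)$, in which case it has two.

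\emph{Step 1: two multiplicities below $1/2$.} We know the number of positive roots in each orbit, and $\delta$ then gives the rank. In rank two this identifies the dihedral system. In higher rank, the two numbers are $N$ and $N(N-1)$ for $B_N$, and $12$ and $12$ for $F_4$. Whenever they are equal, a symmetry of the graph exchanges the orbits. So $\Gamma$ is determined.

From now on $\cK=\{a\}$. Either $k$ is constant, or the second orbit has a multiplicity $\kappa\ge1/2$ and we are in one of the following cases.
\[
\begin{array}{l|c|c}
 & n & \theta\\\hline
I_2(2m),\ m\ge3 & m & \kappa+1/m\\
F_4 & 12 & \kappa+1/6\\
B_N,\ N\ge2,\ R^a\text{ short} & N & 1/2+(N-1)\kappa\\
B_N,\ N\ge3,\ R^a\text{ long} & N(N-1) & (\kappa+1/2)/(N-1)
\end{array}
\]
In every row $2n\theta^2>1$. For constant $k$ we have $\theta=N/(2n)$ and $n\ge N(N+1)/2$, so $2n\theta^2<1$. We can therefore tell whether $k$ is constant.

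\emph{Step 2: constant $k$.} We know $N$ and $|R_+|$. By the classification, the only two irreducible Coxeter graphs that share these numbers are $B_6$ and $E_6$. For $E_6$ we have $v_4=0$. For $B_6$, formula \eqref{eq:taulong} with $n=36$ and $\theta=1/12$ gives $\tau\ne0$, so $v_4>0$.

It remains to identify the row of the table, since $n$ and $\theta$ then determine the graph and $\kappa$. In the first two rows $v_4=0$. In the last two $v_4>0$, by \eqref{eq:taushort} and \eqref{eq:taulong}.

\emph{Step 3: the first two rows.} We must separate $F_4$ from $I_2(24)$, for which $v_6=0$. Realize $F_4$ so that it contains $B_4$ and $R^a$ consists of the positive long roots of $B_4$. Up to a factor, the only sextic invariant of $B_4$ annihilated by the ordinary Laplacian is
\[S:=e_1^3-8e_1e_2+48e_3.\]
As $F_4$ has such an invariant, $S$ is invariant under the group of $F_4$. The derivation $\sum_{\alpha\in R^a}\ip\alpha\nabla/\ip\alpha x$ sends $e_1,e_2,e_3$ to $12,6e_1,2e_2$, and hence $S$ to $-12r^2$. An isometry exchanging the two orbits of hyperplanes sends $S$ to $\pm S$. If $t$ is the value of $k_d$ on $R^a$, it follows that $\cL_{k_d}S=-24(t\pm\kappa)r^2$. Also $\cL_{k_d}r^3=6(d+2)r^2$ and $d=2+12(t+\kappa)$. The $k_d$-harmonic sextic invariant is therefore
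\[S+\frac{t\pm\kappa}{1+3t+3\kappa}\,r^3.\]
For either sign, the coefficient of $r^3$ is strictly increasing in $t$. The invariants for $t=1-a$ and $t=1/2$ thus differ by a nonzero multiple of $r^3$, and the second has mean zero under $\bar\mu$. Hence $v_6>0$.

\emph{Step 4: the last two rows.} By \eqref{eq:v4} we know $\chi:=2n^2\tau^2/\Pi(\delta^*)$. Suppose that both rows fit the values of $n$ and $\theta$. Then $n\ge6$ and $\theta\ge n/2\ge3$.

In the third row, $A=\delta^*/n>1+(n-1)\kappa$. This gives $(n-1)(1+n\kappa)<nA$ and $A-\kappa>n/2$, so
\[\chi=\frac{(n-1)(1+n\kappa)}{(A-\kappa)(A+1)}<2.\]
In the fourth row, $A=(N-1)(\kappa_2+\theta)$ with $\kappa_2=1-a<1$. Replacing $\kappa_2$ by $1$ increases each of the last three factors of $\Pi$ in \eqref{eq:PiB}. Moreover $1/N-1/n\le1/6$. Therefore
\[\chi>\frac{N^2(N-1)}{N+1}\Big(\frac{\theta-1/6}{\theta+1}\Big)^2\ge\frac92\Big(\frac{17}{24}\Big)^2>2.\]
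So $\chi$ identifies the row.
\end{proof}

\section{Reducible case}\label{sc:red}

For reducible $R$, each pattern probability is a product over the components, and we have to recover the factors. Call a pattern a \emph{block} if it consists of one interval, or of two disjoint intervals with the same label. For an irreducible system and a block $\mathsf b$ with convex hull $[t_-,t_+]$, define
\begin{equation}\label{eq:g}
g(\mathsf b):=\frac1\delta\,\textnormal{Cov}\Big(r(Y(t_-)),\,r(Y(t_+))\ \Big|\ Y\text{ respects }\mathsf b\Big).
\end{equation}
The conditioning event has positive probability by \eqref{eq:joint}. We first show that the power sums of these quantities over the components can be observed.

\begin{lemma}\label{lm:chain}
Let $R$ be arbitrary, and index its colliding components by $i$. Let $\delta_i$, $g_i$ and $\lambda_{i,a}$ be the corresponding quantities, where $\lambda_{i,a}=0$ if $a$ is not a multiplicity of component $i$. For all $a\in(0,1/2)$, $m\ge1$, and blocks $\mathsf b_1,\dots,\mathsf b_{m-1}$, the pattern probabilities determine
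\[\sum_i\frac{\lambda_{i,a}^2}{\delta_i}\prod_{j=1}^{m-1}g_i(\mathsf b_j).\]
\end{lemma}

\begin{proof}
Let $\mathsf b_0$ and $\mathsf b_m$ be single intervals of length $b$ with label $a$. Place translates of $\mathsf b_0,\dots,\mathsf b_m$ in this order, separated by gaps of lengths $\log(1/p_1),\dots,\log(1/p_m)$.

Consider one component. Let $(Y_j^-,Y_j^+)$, $0\le j\le m$, be independent pairs, distributed as the values of $Y$ at the two ends of $\mathsf b_j$ given that $\mathsf b_j$ is respected. Use the Markov property and expand the semigroup in $\cB_k$ across each gap. The probability of the whole pattern, divided by the product of the probabilities of its blocks, becomes
\begin{equation}\label{eq:chain}
\sum_{\varphi_1,\dots,\varphi_m\in\cB_k}\E\bigg[\prod_{j=1}^mp_j^{\deg\varphi_j/2}\varphi_j(Y_{j-1}^+)\varphi_j(Y_j^-)\bigg].
\end{equation}
By the Cauchy--Schwarz inequality, $|\E[\varphi(Y_j^-)\varphi'(Y_j^+)]|$ is at most the reciprocal of the probability of $\mathsf b_j$. The number of basis elements grows polynomially with the degree. Hence \eqref{eq:chain} is a convergent power series in $\sqrt{p_1},\dots,\sqrt{p_m}$ with constant term $1$.

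Only $\varphi_j\in\{1,\phi\}$ can contribute to the coefficient of $p_1\cdots p_m$ in its logarithm. That coefficient is thus the joint cumulant of the $m$ variables $\phi(Y_{j-1}^+)\phi(Y_j^-)$. By the Leonov--Shiryaev formula \cite{LS}, it is the sum of the products of cumulants over all partitions of the $2m$ factors that connect these $m$ variables. Cumulants involving different pairs vanish by independence. Only one partition remains, and it contributes
\[\E[\phi(Y_0^+)]\,\prod_{j=1}^{m-1}g(\mathsf b_j)\ \E[\phi(Y_m^-)].\]
By \eqref{eq:spectral} and reversibility, both outer factors tend to $\bar\mu[\phi]=\lambda/\sqrt\delta$ as $b\to\infty$. The logarithms of pattern probabilities add over the components, which proves the lemma.
\end{proof}

We now show that $g$ determines an irreducible colliding system. Until the proof of Theorem~\ref{th:main}, we return to the notation of Section~\ref{sc:irr}. Put $u:=\delta^{-1}\log V_a$. For $\xi$ near zero, let $\eta_q^\xi$ be the probability measure given by
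\[\eta^\xi_q[f]:=\frac{\E[e^{-\xi r(Y(0))}f(Y(b));E_q]}{\E[e^{-\xi r(Y(0))};E_q]},\qquad\eta_q:=\eta_q^0.\]
The next lemma rests on the same homogeneity of \eqref{eq:density} as the time-inversion property in \cite{GY}.

\begin{lemma}\label{lm:tilt}
For $\xi,\zeta$ near zero, put $\xi':=1+(1-q)\xi$, $\zeta':=1+(1-q)\zeta$, $\tilde q:=q/(\xi'\zeta')$ and $\sigma:=(1-q)/(1-\tilde q)$. Then
\begin{equation}\label{eq:tilt}
\frac1\delta\log\E\big[e^{-\xi r(Y(0))-\zeta r(Y(b))};E_q\big]=u(\tilde q)-\log\big(1+\xi+\zeta+(1-q)\xi\zeta\big).
\end{equation}
For $\zeta=0$, the measure $\eta_q^\xi$ is the image of $\eta_{\tilde q}$ under $y\mapsto\sqrt\sigma\,y$.
\end{lemma}

\begin{proof}
Multiply \eqref{eq:joint} by $e^{-\xi r(x)-\zeta r(y)}$ and substitute $x=\sqrt{\sigma/\xi'}\,x'$ and $y=\sqrt{\sigma/\zeta'}\,y'$. The result is \eqref{eq:joint} with parameter $\tilde q$, multiplied by
\[(\xi'\zeta')^{\lambda-\bar\delta}\sigma^{2\bar\delta-\delta^*}=\Big(\frac{\xi'\zeta'}\sigma\Big)^{-\delta}=\big(1+\xi+\zeta+(1-q)\xi\zeta\big)^{-\delta}.\qedhere\]
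\end{proof}

Formula \eqref{eq:tilt} will let us recover $V_a^{1/\delta}$ from $g$. The main point is to recover the exponent $\delta$ as well. For a measure $\eta$ of total mass one, define
\[z(\eta):=\frac{\eta[r]}\delta-1,\qquad\omega(\eta):=\frac{\eta[r^2]-\eta[r]^2}\delta-\frac{\eta[r]^2}{\delta^2},\qquad h(\eta):=\eta[H_\delta],\]
with $h:=0$ for the types not covered by Lemma~\ref{lm:quartic}. Let $\dot\omega(q)$ and $\dot h(q)$ be the derivatives of $\omega(\eta_q^\xi)$ and $h(\eta_q^\xi)$ at $\xi=0$.

\begin{lemma}\label{lm:indep}
There is no $\gamma\in\R$ such that $\dot\omega=\gamma\dot h$ on $(0,1)$.
\end{lemma}

\begin{proof}
Suppose that there is, and put $F:=\omega-\gamma h$. Dilating a measure by $\sqrt\sigma$ multiplies $F$ by $\sigma^2$. By Lemma~\ref{lm:tilt},
\[F(\eta_q^\xi)=(1-q)^2\,\frac{F(\eta_{\tilde q})}{(1-\tilde q)^2}.\]
The derivative at $\xi=0$ vanishes for every $q$, while that of $\tilde q$ does not. Hence there is a constant $c$ with
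\begin{equation}\label{eq:F1}
F(\eta_q)=c\,(1-q)^2.
\end{equation}

We compare this with the expansion at $q=0$. By \eqref{eq:spectral} and \eqref{eq:v4}, the moments of $\eta_q$ agree up to $O(q^{5/2})$ with those of the normalization of
\[\Big(1-q\frac\lambda{\delta^*}\ell_1^{\delta^*}(r)+q^2\frac{(\lambda)_2}{2(\delta^*)_2}\ell_2^{\delta^*}(r)+q^2c_1H_{\delta^*}\Big)\bar\mu,\qquad c_1:=\frac{\lambda\bar\delta\tau}{\delta^*\Pi(\delta^*)}.\]
The last term is absent when there is no quartic harmonic invariant. Up to normalization and errors $O(q^3)$ in the moments, this measure equals $e^{-\varepsilon r}(1+q^2f)\bar\mu$, where $\varepsilon=q\lambda/\delta^*+O(q^2)$ and
\[f:=c_1H_{\delta^*}+c_2r^2,\qquad c_2:=\frac12\bigg(\frac{(\lambda)_2}{(\delta^*)_2}-\frac{\lambda^2}{\delta^{*2}}\bigg)=\frac{\lambda\bar\delta}{2\delta^{*2}(\delta^*+1)}.\]
The factor $e^{-\varepsilon r}$ dilates $\bar\mu$ by $(1+\varepsilon)^{-1/2}$. Let $F'[f]$ denote the derivative of $F$ at $t=0$ along the normalization of $(1+tf)\bar\mu$. Then
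\begin{equation}\label{eq:F2}
F(\eta_q)=(1+\varepsilon)^{-2}\big(F(\bar\mu)+q^2F'[f]\big)+O(q^{5/2}).
\end{equation}
The terms of order $1$ and $q$ in \eqref{eq:F1} and \eqref{eq:F2} give $c=F(\bar\mu)$ and $c=c\lambda/\delta^*$. Since $\lambda<\delta^*$, we get $c=0$, and so
\[F(\bar\mu)=0,\qquad F'[f]=0.\]

Now $\omega(\bar\mu)=-\lambda\bar\delta/\delta^2\ne0$. The first equation thus forces $h(\bar\mu)\neq0$, so Lemma~\ref{lm:quartic} applies. By \eqref{eq:v4}, $h(\bar\mu)=-\lambda\bar\delta\tau/(\delta+1)$. Hence $\tau\ne0$ and $1/\gamma=\tau\delta^2/(\delta+1)$. Substituting this value and expressing $H_\delta$ through $H_{\bar\delta}$, we find
\[-\frac{F(\eta)}\gamma=\eta[H_{\bar\delta}]+\tau\Big(\eta[r]^2-\frac{\bar\delta}{\bar\delta+1}\eta[r^2]\Big).\]
The derivative of the right side in the direction $H_{\bar\delta}$ is $\bar\mu[H_{\bar\delta}^2]$. Under $\bar\mu$ we have $\textnormal{Cov}(r,r^2)=2(\bar\delta)_2$ and $\textnormal{Var}(r^2)=(4\bar\delta+6)(\bar\delta)_2$, so the derivative in the direction $r^2$ is $-2\tau\bar\delta^2$. Using
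\[H_{\delta^*}=H_{\bar\delta}+\tau\Big(\frac1{\bar\delta+1}-\frac1{\delta^*+1}\Big)r^2,\qquad2\tau c_2=\frac{c_1\Pi(\delta^*)}{\delta^*(\delta^*+1)},\]
we arrive at
\[-\frac{F'[f]}\gamma=c_1\bar\delta^2\big(\Lambda(\bar\delta)-\Lambda(\delta^*)\big),\qquad\Lambda(d):=\frac{\Pi(d)}{d(d+1)}-\frac{2\tau^2}{d+1}.\]
Because $\Pi(-1)=-2\tau^2$, the pole of $\Lambda$ at $-1$ cancels, and $\Lambda(d)=\Pi_3d+\Pi_0/d+\textnormal{const}$. Therefore
\[\Lambda(\bar\delta)-\Lambda(\delta^*)=\lambda\Big(\frac{\Pi_0}{\bar\delta\delta^*}-\Pi_3\Big)<0\]
by Lemma~\ref{lm:quartic}. Since $c_1\ne0$, this contradicts $F'[f]=0$.
\end{proof}

\begin{remark}
If $R^a$ is the set of short roots of $B_N$ and we formally put $\kappa_2=0$, then $\Pi_0=\Pi_3=0$ and the argument breaks down. This is as it should be. The particles are then $N$ independent Bessel processes listed in order, and $V_a$ is the $N$-th power of its rank-one counterpart. The strict inequality in Lemma~\ref{lm:quartic} rules out such behavior for positive multiplicities.
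\end{remark}

\begin{theorem}\label{th:g}
Among irreducible colliding systems, the function $g$ on blocks determines $\Gamma(R,k)$.
\end{theorem}

\begin{proof}
\emph{Step 1: one interval.} Let $\mathsf b$ be an interval of length $\log(1/q)$ with label $a\in\cK$. Applying $\partial_\xi\partial_\zeta$ to \eqref{eq:tilt} at zero gives
\[g(\mathsf b)=q+(1-q)^2(q\partial_q)^2u(q).\]
By \eqref{eq:V},
\[\lim_{q\to0}\frac{g(\mathsf b)}q=1+\frac{(\lambda/\delta)^2}{1+2\lambda/\delta},\qquad\lim_{q\to0}qu'(q)=\frac\lambda\delta.\]
For $a\notin\cK$ we simply have $g(\mathsf b)=q$. So $g$ determines $\cK$. The first limit is strictly increasing in $\lambda/\delta$, so $g$ also determines this ratio. Integrating twice and using $u(1-)=0$, we recover $u$. The derivatives of \eqref{eq:tilt} in $\zeta$ then give $z(\eta_q^\xi)$ and $\omega(\eta_q^\xi)$, and in particular $\dot\omega$.

\emph{Step 2: two intervals.} Let $\mathsf b$ consist of intervals of lengths $\log(1/q_1)$ and $\log(1/q_2)$ with label $a\in\cK$, separated by a gap of length $\log(1/p)$. Expanding across the gap as in \eqref{eq:chain}, we obtain
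\begin{equation}\label{eq:two}
g(\mathsf b)=\partial_\xi\partial_\zeta\Big|_{\xi=\zeta=0}\ \frac1\delta\log\sum_{\varphi\in\cB_k}p^{\deg\varphi/2}\,\eta_{q_1}^\xi[\varphi]\,\eta_{q_2}^\zeta[\varphi].
\end{equation}
The sum is analytic in $(\xi,\zeta,\sqrt p)$ near zero, because $\xi\mapsto e^{-\xi r}$ is analytic there with values in $L^2(\mu_k)$. Use subscripts $1$ and $2$ for the values of $z,\omega,h$ at the two measures in \eqref{eq:two}. We have
\[\eta[\phi]=\sqrt\delta\,z,\qquad\eta[\ell_2^\delta(r)]=\delta\omega+\delta(\delta+1)z^2.\]
Before differentiation, the coefficient of $p^2$ in \eqref{eq:two} is therefore
\[\frac{\omega_1\omega_2}{2(\delta+1)}+c_3h_1h_2+\frac12\big(\omega_1z_2^2+z_1^2\omega_2+z_1^2z_2^2\big).\]
Here $c_3=1/(\delta\mu_k[H_\delta^2])$, or $c_3=0$ if there is no quartic harmonic invariant. The last term is known from Step 1. Consequently $g$ determines the kernel
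\[K(q_1,q_2):=\frac{\dot\omega(q_1)\dot\omega(q_2)}{2(\delta+1)}+c_3\,\dot h(q_1)\dot h(q_2).\]
By Lemma~\ref{lm:indep}, some finite linear combination of point evaluations annihilates $\dot h$ but not $\dot\omega$. Hence $1/(2(\delta+1))$ is the largest $t$ for which $K-t\,\dot\omega\otimes\dot\omega$ is positive semidefinite. This determines $\delta$, and with it $V_a=e^{\delta u}$ for every $a\in\cK$. Theorem~\ref{th:irr} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Lemma~\ref{lm:reduction}, it suffices to show that two systems with the same pattern probabilities have the same graph. List the distinct connected labelled graphs $\Gamma_1,\dots,\Gamma_L$ that occur among their colliding components. Suppose that $\Gamma_i$ occurs $m_i$ times in the first system and $m_i'$ times in the second. Put $\pi_i:=\sum_a\lambda_{i,a}^2/\delta_i>0$. Summing the quantities in Lemma~\ref{lm:chain} over $a$ gives
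\[\sum_{i=1}^L(m_i-m_i')\,\pi_i\,\Phi(g_i)=0\]
whenever $\Phi(g)$ is a polynomial in finitely many values of $g$.

Fix $i$. By Theorem~\ref{th:g}, for each $j\ne i$ there is a block $\mathsf b_j$ with $g_j(\mathsf b_j)\ne g_i(\mathsf b_j)$. The polynomial $\Phi(g)=\prod_{j\ne i}\big(g(\mathsf b_j)-g_j(\mathsf b_j)\big)$ vanishes at every $g_j$ except $g_i$. Thus $m_i=m_i'$ for all $i$, and the two graphs are isomorphic.
\end{proof}

\begin{remark}
If $X(0)=0$, the proof of Lemma~\ref{lm:reduction} also works with translates by $-1,-2,\dots$. In that case $\cZ\cap[0,T]$ already determines $\Gamma(R,k)$ almost surely, for every $T>0$. So the assumption on the starting points in Theorem~\ref{th:local} cannot be dropped.
\end{remark}

\end{document}
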